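# A short proof of the optimality theorem for tight-constraints mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny, Chatzikokolakis and Palamidessi determined which generalized differentially private mechanisms are optimal, under the binary gain function, for all regular priors on a finite metric space. If a tight-constraints mechanism exists, they are exactly the mechanisms that can be remapped to one. We give a short, self-contained proof of this theorem in its full generality. It rests on writing privacy as an equation, which says that at certain priors a private mechanism leaks nothing. The theorem then follows from the equality case of the fact that the maximum of a sum is at most the sum of the maxima.

As applications, we remove the existence assumption for scaled shortest-path metrics of connected graphs, and we show that optimality for the uniform prior alone does not always yield a remap to a tight-constraints mechanism.

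## 1 Prologue

Suppose that a secret is chosen in two steps. First a point $x$ is drawn, and then the secret $y$ is drawn with probability proportional to $e^{-d(x,y)}$. A user who is told $x$ has no need of a private mechanism: whatever it reports, $x$ remains a best guess. Hence no private mechanism is worth more than this hint. A mechanism is worth as much as the hint exactly when each output suggests a guess that ties with $x$, whichever $x$ was drawn. This note turns that observation into a proof.

## 2 Introduction

A mechanism that publishes information about a secret can protect the secret by answering at random. Differential privacy [1] limits how much the distribution of the answer may change between adjacent databases. Its generalization, $d$-privacy [2], replaces adjacency by an arbitrary metric $d$, and so also covers settings such as location privacy [3].

Random answers are less useful than exact ones. Throughout this note we measure utility with the binary gain function, that is, by the probability that a user guesses the input from the output. This probability depends on the user's prior, and one would like a single mechanism to be optimal for many priors. Ghosh, Roughgarden and Sundararajan [4] showed that for a counting query the geometric mechanism is optimal for all of them. Brenner and Nissim [5] showed that this phenomenon is essentially confined to counting queries. Alvim et al. [6, 7] found optimal mechanisms for the uniform prior on certain symmetric graphs.

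ElSalamouny, Chatzikokolakis and Palamidessi introduced *regular priors* and *tight-constraints mechanisms*, first for differential privacy [8] and then for finite metric spaces [9]. Their main result [9, Theorem 4] assumes that a tight-constraints mechanism exists. It states that a $d$-private mechanism is then optimal for every regular prior if and only if some remap turns it into a tight-constraints mechanism. Their proof composes the mechanism with a remap and studies a linear system, with slack variables, satisfied by the diagonal of the composite. Both sides of the theorem are shown to be equivalent to the vanishing of the slack. We are not aware of a different proof of the theorem.

Among later works, Fernandes et al. [10] study universal optimality for metric privacy. Aldà and Simon [11] and Rassouli and Varasteh [12] treat related optimization problems by linear programming and duality. Asi and Duchi [13, Proposition 2.1] bound the worst-case probability of a correct answer using similar exponential sums.

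Our proof uses convexity in the prior and reads the conclusion directly from the columns of the mechanism. Its general ingredients are familiar. Convexity of the guessing probability is a basic fact of quantitative information flow [14], and giving the guesser a hint is the usual genie argument of information theory. Utility is treated as a sum of sublinear functions of columns in [15], and columns are merged in [6, 7]. The definitions, the value of the utility bound and the optimality theorem itself belong to [8, 9].

**Contributions**

- We prove [9, Theorem 4] for every finite metric space admitting a tight-constraints mechanism, in both directions, and for both utility and min-mutual information. The proof invokes no external result. It also shows that the optimal mechanisms can be recognized from their columns, without reference to a remap (Theorem 2).
- For scaled shortest-path metrics of connected graphs, we show that the theorem of [9] holds without the existence assumption (Theorem 3).
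- We give a seven-point counterexample to the statement about the uniform prior in [9, Corollary 3], and a hypothesis under which that statement is correct (Section 7.2).

**Plan of the paper.** Section 3 fixes the model. Section 4 defines regular priors and rewrites privacy as an equation. Section 5 derives the utility bound with its equality case, and Section 6 deduces the optimality theorem. Section 7 contains the two applications, on which the main proof does not depend. Section 8 concludes.

## 3 Preliminaries

This section sets out the model of [9]. Throughout, $(\mathcal Y,d)$ is a finite metric space and, as in [9], all output sets are finite.

### 3.1 Generalized privacy

A *mechanism* $H:\mathcal Y\to\mathcal Z$ is a stochastic matrix $(h_{yz})$, where $h_{yz}$ is the probability of output $z$ on input $y$.

**Definition 1 ([2]).** *A mechanism $H$ is $d$-private if*

$$h_{yz}\le e^{d(x,y)}\,h_{xz}\qquad\text{for all }x,y\in\mathcal Y,\ z\in\mathcal Z. \tag{1}$$

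### 3.2 Utility model

A *prior* is a probability distribution $\pi$ on $\mathcal Y$. A *remap* $R:\mathcal Z\to\mathcal Y$ is a stochastic matrix $(r_{zy})$ that turns outputs into guesses. The *utility* is the probability of a correct guess:

$$\mathcal U(H,\pi,R)=\sum_y\pi_y\,(HR)_{yy}=\sum_z\sum_y r_{zy}\,\pi_y h_{yz}. \tag{2}$$

The last inner sum is an average of the numbers $\pi_yh_{yz}$, so a best remap picks a largest one for each $z$. Thus

$$V(H,\pi):=\max_R\ \mathcal U(H,\pi,R)=\sum_z\max_y\ \pi_yh_{yz}. \tag{3}$$

A $d$-private mechanism is *optimal for $\pi$* if it maximizes $V(\cdot,\pi)$ among all $d$-private mechanisms on $\mathcal Y$, whatever their output sets.

### 3.3 Min-mutual information

The min-mutual information is the min-entropy $-\log_2\max_y\pi_y$ minus the conditional min-entropy $-\log_2\sum_z\max_y\pi_yh_{yz}$. By (3), it equals

$$\mathcal L(H,\pi)=\log_2\frac{V(H,\pi)}{\max_y\pi_y}. \tag{4}$$

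For a fixed prior, $\mathcal L$ and $V$ therefore have the same maximizers. From now on, "optimal" refers to both.

## 4 Regular priors

This section recalls the priors for which optimality is sought, and relates them to the privacy constraints. Let $\Phi$ be the matrix with entries $\phi_{xy}=e^{-d(x,y)}$.

**Definition 2 (regular prior [9]).** *A prior $\pi$ is regular if $\pi=\mu\Phi$ for some row vector $\mu\ge0$, that is, if $\pi_y=\sum_x\mu_x\phi_{xy}$ for all $y$.*

We write $|\mu|=\sum_x\mu_x$. Every nonzero $\mu\ge0$ can be rescaled so that $\mu\Phi$ is a prior.

Condition (1) says that $\phi_{xy}h_{yz}\le h_{xz}$, and equality holds when $y=x$. Hence $H$ is $d$-private if and only if

$$\max_y\ \phi_{xy}h_{yz}=h_{xz}\qquad\text{for all }x\in\mathcal Y,\ z\in\mathcal Z. \tag{5}$$

In words, under the prior proportional to row $x$ of $\Phi$, called a *corner prior* in [9], the guess $x$ is best after every output. A private mechanism thus has zero min-mutual information at every corner prior.

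## 5 Upper bounds for utility and min-mutual information

A regular prior is a mixture of corner priors. We can therefore bound its utility by exchanging a maximum with a sum.

**Theorem 1 (utility bound and its equality case).** *Let $H$ be $d$-private, and let $\pi=\mu\Phi$ be a prior with $\mu\ge0$. Then $V(H,\pi)\le|\mu|$. Equality holds if and only if for every output $z$ there is a point $y$ such that*

$$h_{xz}=\phi_{xy}\,h_{yz}\qquad\text{for all }x\text{ with }\mu_x>0. \tag{6}$$

*Proof.* By (3) and (5),

$$V(H,\pi)=\sum_z\max_y\sum_x\mu_x\phi_{xy}h_{yz}\ \le\ \sum_z\sum_x\mu_x\max_y\ \phi_{xy}h_{yz}=\sum_x\mu_x\sum_zh_{xz}=|\mu|.$$

Equality holds if and only if, for each $z$, a single $y$ maximizes $\phi_{xy}h_{yz}$ for all $x$ with $\mu_x>0$. By (5), this is condition (6). □

By (4), it follows that $\mathcal L(H,\pi)\le\log_2(|\mu|/\max_y\pi_y)$, with the same equality case.

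## 6 Tight-constraints mechanisms

We now turn to the mechanisms that satisfy (6) for all $x$, with the output itself as the point $y$.

**Definition 3 (tight-constraints mechanism [9]).** *A mechanism $T:\mathcal Y\to\mathcal Y$ is a tight-constraints mechanism if $t_{xy}=\phi_{xy}\,t_{yy}$ for all $x,y\in\mathcal Y$.*

### 6.1 Properties

Such a mechanism is $d$-private, because the triangle inequality gives

$$\phi_{xy}t_{yz}=\phi_{xy}\phi_{yz}t_{zz}\le\phi_{xz}t_{zz}=t_{xz}. \tag{7}$$

With the identity remap, it attains the bound of Theorem 1 at every regular prior $\pi=\mu\Phi$:

$$\sum_y\pi_yt_{yy}=\sum_x\mu_x\sum_y\phi_{xy}t_{yy}=\sum_x\mu_x\sum_yt_{xy}=|\mu|. \tag{8}$$

The equivalence of (a) and (d) below is Theorem 4 of [9].

**Theorem 2 (Optimality).** *Suppose that $(\mathcal Y,d)$ admits a tight-constraints mechanism. For a $d$-private mechanism $H:\mathcal Y\to\mathcal Z$, the following are equivalent.*

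- *(a) $H$ is optimal for every regular prior.*
- *(b) $H$ is optimal for some prior $\pi=\mu\Phi$ with $\mu_x>0$ for all $x$.*
- *(c) Every column of $H$ is a multiple of a column of $\Phi$.*
- *(d) $HR$ is a tight-constraints mechanism for some remap $R$.*

*Proof.* (a) ⇒ (b). Take $\mu$ constant, scaled so that $\mu\Phi$ is a prior.

(b) ⇒ (c). By the assumption, (7) and (8), some $d$-private mechanism has utility $|\mu|$ at $\pi$. Being optimal, $H$ therefore attains the bound of Theorem 1. Since all $\mu_x$ are positive, (6) says that column $z$ of $H$ is $h_{yz}$ times column $y$ of $\Phi$.

(c) ⇒ (d). Let $R$ send each output $z$ to a point $y$ such that column $z$ of $H$ is a multiple of column $y$ of $\Phi$. Column $y$ of $HR$ is the sum of the columns sent to $y$, so it too is a multiple of column $y$ of $\Phi$. As $\phi_{yy}=1$, the factor is $(HR)_{yy}$. Thus the stochastic matrix $HR$ satisfies Definition 3.

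(d) ⇒ (a). Let $\pi=\mu\Phi$ be a prior with $\mu\ge0$. Applying (8) to $T=HR$ gives $\mathcal U(H,\pi,R)=|\mu|$. By Theorem 1, no $d$-private mechanism does better. □

The remap constructed here is deterministic and serves all regular priors at once. The theorem thus holds whether or not remaps may be randomized, and whether or not they may depend on the prior.

### 6.2 Comparison with the original proof

The proof in [9] is also elementary, and both proofs weight the privacy constraints by $\mu$. The difference lies in how the equality case is found.

In [9], the off-diagonal entries of $HR$ are summed away, which leaves the system $\Phi\,\mathrm{diag}(HR)+s=\mathbf 1$ with a slack vector $s$. Lemma 1 of that paper expresses utility in terms of $s$. Its Theorem 2 uses the polytope of corner priors (Proposition 3) to turn optimality into the equation $\Phi\,\mathrm{diag}(HR)=\mathbf 1$. A second equality argument, Proposition 7, must then recover the off-diagonal entries from that equation. Both stages need the fact that remapping preserves privacy.

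Here condition (6) already determines each column up to scale, so there is nothing to recover. The slack variables, the linear system, the polytope, the diagonal characterization and the preservation of privacy under remapping are all unnecessary. Two auxiliary facts of [9] remain, namely its Propositions 4 and 6, and they are proved above in (3)–(4) and (7).

## 7 Case-studies

Theorem 1 also describes equality when some of the weights $\mu_x$ vanish. This section applies that case twice.

### 7.1 Differential privacy: removing the existence assumption

For the answers to a query under standard differential privacy, the metric is $\epsilon d_G$, where $d_G$ is the shortest-path distance in a connected graph $G$ [2, 9]. For such metrics the existence assumption can be dropped. As in the impossibility proofs of [5], we use several priors to force privacy constraints to be tight.

**Theorem 3.** *Let $d=\epsilon d_G$, where $\epsilon>0$ and $G$ is a connected graph on $\mathcal Y$. A $d$-private mechanism $H$ is optimal for every regular prior if and only if $HR$ is a tight-constraints mechanism for some remap $R$. In particular, if no tight-constraints mechanism exists, then no mechanism is optimal for all regular priors.*

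*Proof.* If $HR$ is a tight-constraints mechanism, then Theorem 2 applies and gives optimality. Conversely, let $H$ be optimal for every regular prior. It suffices to prove (c), since the step (c) ⇒ (d) did not use the existence assumption.

Fix $a\ne b$ and a shortest path $a=p_0,\dots,p_n=b$. Put $q=e^{-\epsilon}$ and $\rho(x)=\min\{n,d_G(a,x)\}$. Let $K$ be the truncated geometric mechanism of [4] applied to $\rho(x)$:

$$k_{xj}=\frac{q^{|\rho(x)-j|}\,w_j}{1+q}\quad(0\le j\le n),\qquad w_0=w_n=1,\quad w_j=1-q\ \text{ for }0<j<n.$$

Its rows sum to one, because for $0\le i\le n$,

$$\sum_{j=0}^n q^{|i-j|}w_j=(1-q)\sum_{j=0}^nq^{|i-j|}+q^{i+1}+q^{n-i+1}=1+q.$$

It is $d$-private because $|\rho(x)-\rho(y)|\le d_G(x,y)$. Moreover, $k_{xj}=\phi_{x,p_j}\,k_{p_j,j}$ for $x\in\{a,b\}$ and all $j$.

Take a prior $\mu\Phi$ where $\mu\ge0$ has support $\{a,b\}$. By Theorem 1, $K$ attains the bound $|\mu|$, and hence so does $H$. By Theorem 1 again, for every output $z$ of $H$ there is a point $y$ with

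$$h_{az}=\phi_{ay}h_{yz}\qquad\text{and}\qquad h_{bz}=\phi_{by}h_{yz}. \tag{9}$$

Now fix a nonzero column $z$, and choose $a$ to maximize $h_{az}$. For any $b\ne a$, the first equation in (9) gives $h_{az}\le\phi_{ay}h_{az}$, which forces $y=a$. The second then reads $h_{bz}=\phi_{ba}h_{az}$. So column $z$ is a multiple of column $a$ of $\Phi$. Zero columns satisfy (c) trivially. □

### 7.2 The uniform prior

Corollary 3 of [9] states that, whenever a tight-constraints mechanism exists, optimality for the uniform prior $u$ is equivalent to (d). This is correct if some tight-constraints mechanism $T$ has a strictly positive diagonal. Indeed, the weights $\mu_y=t_{yy}/|\mathcal Y|$ are then positive and satisfy $(\mu\Phi)_x=\sum_yt_{xy}/|\mathcal Y|=u_x$, so Theorem 2 applies. Without an additional hypothesis, the statement can fail.

*Example 1.* Let $G$ be the complete bipartite graph with parts $A$ and $B$ of sizes 3 and 4, and let $d=(\ln2)\,d_G$. For distinct points, $\phi_{xy}$ is $1/2$ across the parts and $1/4$ within a part. Hence $\sum_{a\in A}\phi_{xa}=3/2$ for every $x$.

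It follows that setting $t_{xy}=\frac23\phi_{xy}$ for $y\in A$, and $t_{xy}=0$ for $y\in B$, defines a tight-constraints mechanism. It also follows that $u=\mu\Phi$, where $\mu$ equals $2/21$ on $A$ and $0$ on $B$. By Theorem 1, no $d$-private mechanism has utility above $2/7$ at $u$.

Define $H:\mathcal Y\to B$ by

$$h_{xb}=\begin{cases}1/2&\text{if }x=b,\\ 1/6&\text{if }x\in B\setminus\{b\},\\ 1/4&\text{if }x\in A.\end{cases}$$

Its rows sum to one. In each column, the ratio of two entries is at most 2 across the parts and at most 3 within a part, so $H$ is $d$-private. Since $V(H,u)=4\cdot\frac17\cdot\frac12=\frac27$, it is optimal for $u$.

However, each column of $H$ has two entries in ratio 3, whereas all ratios of entries of $\Phi$ are powers of 2. So (c) fails, and by Theorem 2 no remap turns $H$ into a tight-constraints mechanism.

The example shows that the positivity of $\mu$ in condition (b) cannot be omitted. It does not affect the main theorem of [9].

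## 8 Conclusion and future work

We have proved the optimality theorem of [9] by writing privacy as equation (5) and exchanging one maximum with one sum. The equality case of that exchange identifies the columns of an optimal mechanism, and merging proportional columns produces the tight-constraints mechanism.

For graph metrics, the same equality case shows that a mechanism optimal for all regular priors exists only when a tight-constraints mechanism does. That argument uses shortest paths, and we leave open whether its conclusion holds for every finite metric space.

## References

1. Dwork, C.: Differential privacy. In: Proc. of ICALP. Volume 4052 of LNCS, Springer (2006) 1–12
2. Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., Palamidessi, C.: Broadening the scope of differential privacy using metrics. In: Proc. of PETS. Volume 7981 of LNCS, Springer (2013) 82–102
3. Andrés, M.E., Bordenabe, N.E., Chatzikokolakis, K., Palamidessi, C.: Geo-indistinguishability: differential privacy for location-based systems. In: Proc. of CCS, ACM (2013) 901–914
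4. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. SIAM J. Comput. **41**(6) (2012) 1673–1693
5. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. In: Proc. of FOCS, IEEE (2010) 71–80
6. Alvim, M.S., Andrés, M.E., Chatzikokolakis, K., Degano, P., Palamidessi, C.: Differential privacy: on the trade-off between utility and information leakage. In: Proc. of FAST 2011. Volume 7140 of LNCS, Springer, 39–54
7. Alvim, M.S., Andrés, M.E., Chatzikokolakis, K., Palamidessi, C.: On the relation between differential privacy and quantitative information flow. In: Proc. of ICALP. Volume 6756 of LNCS, Springer (2011) 60–76
8. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: A differentially private mechanism of optimal utility for a region of priors. In: Proc. of POST. LNCS, Springer (2013)
9. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind. A Tribute to Prakash Panangaden. LNCS, Springer (2014). HAL: hal-01006380
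10. Fernandes, N., McIver, A., Palamidessi, C., Ding, M.: Universal optimality and robust utility bounds for metric differential privacy. In: Proc. of CSF, IEEE (2022)
11. Aldà, F., Simon, H.U.: On the optimality of the exponential mechanism. In: Proc. of CSCML. LNCS, Springer (2017)
12. Rassouli, B., Varasteh, M.: Differentially private consistent release of counting queries. arXiv:2607.10952 (2026)
13. Asi, H., Duchi, J.C.: Near instance-optimality in differential privacy. arXiv:2005.10630 (2020)
14. Alvim, M.S., Chatzikokolakis, K., McIver, A., Morgan, C., Palamidessi, C., Smith, G.: An axiomatization of information flow measures. Theoretical Computer Science **777** (2019) 32–54
15. Kairouz, P., Oh, S., Viswanath, P.: Extremal mechanisms for local differential privacy. Journal of Machine Learning Research **17** (2016)
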